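# Admissible Time Headways for Distributed Model Predictive Control of Long Heterogeneous Platoons with Arbitrary Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed model predictive control (DMPC) algorithm of Shaham and Padır sets each vehicle's terminal state by averaging over preceding neighbors, and it permits any affine spacing policy. This paper determines which time headways remain usable as the platoon grows while the horizon and input bounds stay fixed. The platoon starts at equilibrium, and the leader's speed varies within a small range independent of the platoon size. A condition on a random walk on the communication graph is necessary for feasible, collision-free operation at every size, whatever the cost function. If the horizon is at least three steps and the self-deviation weights dominate, the same condition is sufficient for recursive feasibility and string stability. When link lengths are sublinear in the platoon size, at most one headway satisfies it. That headway is exactly one timestep for the predecessor following and bidirectional topologies, and $2/(r+1)$ timesteps when each vehicle hears its $r$ nearest predecessors. Under the same horizon and weight conditions, an index-dependent filter in the terminal constraint gives string stability for every headway, including zero, on every topology in which each vehicle hears a preceding one.

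## I. INTRODUCTION

A platooning controller should keep working as vehicles are added. For linear feedback, the role of the spacing policy is well understood. A constant distance headway (CDH) policy amplifies disturbances under predecessor following (PF) with identical controllers [1], and a constant time headway (CTH) policy can prevent this [2]. The resulting design rules are lower bounds on the headway, which decrease as vehicles hear more predecessors [3], [4].

Less is known for DMPC. The controller in [5] is string stable, but every vehicle must know the desired velocity beforehand. The neighbor-average terminal constraint of [6] removes that requirement. Shaham and Padır [7] extend it to affine spacing policies and to topologies such as the bidirectional (BD) one. The stability proofs in [6] and [7] take for granted that the local problems stay feasible while the terminal states settle. The authors of [7] suggest that DMPC may be string stable with CTH under suitable conditions, and expect that it cannot be with CDH.

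Other works change the algorithm. In [8], a terminal consensus law gives recursive feasibility near equilibrium, but the neighborhood is not shown to be independent of the platoon size, and string stability is left open. In [9], string stability is imposed through additional constraints.

This paper asks which combinations of headway and topology allow the algorithm of [7] to run at every platoon size with one fixed horizon. We treat small leader maneuvers from equilibrium. Theorem 1 gives a condition that is necessary for every cost function, and sufficient for horizons of at least three steps with dominant self-deviation weights. Theorems 2 and 3 evaluate it. With bounded communication range, at most one headway qualifies, so a headway can fail by being too large. Theorem 4 removes the restriction on the headway by filtering the terminal messages. In the positive results, feasibility is proved rather than assumed, with constants independent of the platoon size.

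Several ingredients have precedents. Accumulated delay in leader information is known to harm linear platoons [10], [11]. Identifying a headway with a delay underlies Newell's model [12] and delay-based spacing [13]. Vehicle-dependent filters are used in [14] for linear control with access to the leader's state. To our knowledge, the characterization below and the uniqueness of the headway are new.

## II. PLATOON MODELING

### A. Vehicle Dynamics

Vehicle $0$ is a virtual leader. Follower $i$ has state $x_i=(p_i,v_i,a_i)$, output $y_i=(p_i,v_i)$, and dynamics

$$p_i^+=p_i+\Delta t\,v_i,\qquad v_i^+=v_i+\Delta t\,a_i,\qquad a_i^+=a_i+\tfrac{\Delta t}{\tau_i}(u_i-a_i),\tag{1}$$

with $u_i\in\mathcal U_i$. This is the model of [7], with the input scaled to be the desired acceleration.

### B. Communication Topology

Fix a directed graph on $\{0,1,2,\dots\}$. The platoon of size $N$ uses the subgraph induced on $\{0,\dots,N\}$. Let $\mathcal I_i$ be the finite set of other vehicles that $i$ hears, and let $\mathcal I_{i,\rm pre}=\{j\in\mathcal I_i:j<i\}$. We write $\operatorname{avg}_j$ for the uniform average over $\mathcal I_{i,\rm pre}$. The following holds throughout.

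**Assumption 1.** Each $\mathcal I_{i,\rm pre}$, $i\ge1$, is nonempty. There are positive constants $\bar\tau,\underline u,\bar u$ such that $\Delta t\le\tau_i\le\bar\tau$ and each $\mathcal U_i$ is a closed interval with $[-\underline u,\underline u]\subseteq\mathcal U_i\subseteq[-\bar u,\bar u]$.

### C. Platooning Control Objective

For a headway $\delta_h\ge0$ and a safety distance $\delta_{\rm safe}>0$, the spacing error is

$$e_i=p_{i-1}-p_i-\delta_hv_i-\delta_{\rm safe}.$$

CDH is the case $\delta_h=0$. Let $H$ be the prediction horizon, $L=H\Delta t$, and $\theta=\delta_h/\Delta t$.

For $t\le0$, all states and plans agree with the equilibrium motion at speed $\bar v\ge0$. A tilde denotes deviation from this motion. A *maneuver* is a sequence $w$ with $w(t)=0$ for $t\le0$. The leader obeys

$$v_0(t+H)=\bar v+w(t),\qquad p_0^+=p_0+\Delta t\,v_0,$$

and announces its trajectory $H$ steps ahead.

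We use a weak and a strong requirement.

- The algorithm is **scalable** if there is an $\varepsilon>0$ such that, for every $N$ and every maneuver with $\|w\|_\infty\le\varepsilon$, some choice of minimizers keeps all local problems feasible and keeps $p_{i-1}>p_i$ for $2\le i\le N$.
- The algorithm is **string stable** if there are $\varepsilon,K>0$ such that, for every $N$, every maneuver with $\|w\|_\infty\le\varepsilon$, and every choice of minimizers, all local problems are feasible and

$$\|e_i\|_p+\|\tilde v_i\|_p+\|u_i\|_p\le K\|w\|_p,\qquad 1\le i\le N,\quad 1\le p\le\infty.$$

Here $\|\cdot\|_p$ is the $\ell_p$ norm over time. String stability implies scalability after reducing $\varepsilon$.

## III. THE DISTRIBUTED MODEL PREDICTIVE CONTROL ALGORITHM

We recall the algorithm of [7]. The superscripts $\star$ and $a$ mark optimal and assumed trajectories. Fix any norm on $\mathbb R^2$ and let

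$$d_{ij}(v)=\big((i-j)(\delta_hv+\delta_{\rm safe}),\,0\big).$$

At each $t\ge1$, vehicle $i$ minimizes

$$\sum_{k=0}^{H-1}\Big(q_{ii}\|y(k)-y^a_{i,t}(k)\|+\sum_{j\in\mathcal I_i}q_{ij}\|y(k)-y^a_{j,t}(k)+d_{ij}(v(k))\|+r_iu(k)^2\Big),$$

where all weights are positive. The constraints are (1), $x(0)=x_i(t)$, $u(k)\in\mathcal U_i$, $a(H)=0$, and

$$y(H)=\operatorname{avg}_j\big[y^a_{j,t}(H)-d_{ij}(v^a_{j,t}(H))\big].\tag{2}$$

The vehicle applies its first input. The remaining inputs, followed by a zero, generate its assumed trajectory for time $t+1$. For the leader, $y^a_{0,t}(k)=y^\star_{0,t}(k)=y_0(t+k)$.

Let $S(s)=\begin{bmatrix}1&s\\0&1\end{bmatrix}$. We say that the *self-deviation weights dominate* if there are $\gamma<1$ and $R>0$ such that, for all $i$,

$$\sum_{j\in\mathcal I_i}q_{ij}\|S((i-j)\delta_h)\|\le\gamma q_{ii},\qquad r_i\le Rq_{ii},\tag{3}$$

where the matrix norm is the induced one. On any topology, (3) can be met by taking each $q_{ii}$ large enough.

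## IV. STRING STABILITY ANALYSIS

### A. Terminal Constraint Analysis

Start a random walk at vehicle $i$. From $k\ge1$ it moves to a uniformly chosen element of $\mathcal I_{k,\rm pre}$, and it stops at $0$. Let $T_i$ be its number of steps minus one, and set $T_0=0$. Thus $T_i$ counts the followers that relay the leader's message along the chosen path.

Write $\mu_i(n)=\Pr(T_i=n)$, $F_i(n)=\Pr(T_i\le n)$, and $\nabla f(n)=f(n)-f(n-1)$. Define

$$\begin{aligned}\alpha_i(n)&=\Delta t\,(n-\theta i)\,\mu_i(n),\\ \beta_i(n)&=\Delta t\,(n-\theta(i-1))\,\big(F_{i-1}(n)-F_i(n)\big).\end{aligned}$$

Let $z_i(t)=(P_i(t),V_i(t))$ be the deviation of $y^\star_{i,t}(H)$ from equilibrium, and set

$$\rho_i(t)=\nabla P_i(t)-\Delta t\,V_i(t-1),\qquad E_i=P_{i-1}-P_i-\delta_hV_i.$$

Then $E_i$ is the terminal spacing error, and

$$b_i(t):=(\rho_i(t),\nabla V_i(t))=y^\star_{i,t}(H)-y^a_{i,t}(H)$$

is the revision that (2) forces on the previous plan.

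**Lemma 1.** *The terminal outputs prescribed by (2) do not depend on the cost. With $*$ denoting convolution in time, they satisfy*

$$V_i=\mu_i*w,\qquad \rho_i=\nabla\alpha_i*w,\qquad E_i=\nabla\beta_i*w.$$

*Proof.* Set $n_0=0$ and $n_j=1$ for $j\ge1$. Since terminal accelerations vanish, (2) reads

$$z_i(t)=\operatorname{avg}_jS\big(n_j\Delta t-(i-j)\delta_h\big)\,z_j(t-n_j).\tag{4}$$

This recursion is linear and time invariant, so it suffices to find its response to a unit step of $w$ at time $0$. We claim that the response is

$$z_i(t)=F_i(t)\,(t\Delta t-i\delta_h,\ 1).\tag{5}$$

This holds for $i=0$. The matrix in (4) maps $((t-n_j)\Delta t-j\delta_h,1)$ to $(t\Delta t-i\delta_h,1)$. Also $F_i(t)=\operatorname{avg}_jF_j(t-n_j)$, so (5) follows by induction on $i$. Substitution shows that the step responses of $V_i,\rho_i,E_i$ are $F_i,\alpha_i,\beta_i$. ∎

**Remark 1.** By (5), the terminal target is a mixture of the equilibrium motions at the old and new speeds. For vehicle $i$, these motions have the same position only at $t=\theta i$. A message that arrives at another time makes the target jump in proportion to the timing mismatch.

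### B. Analysis of the Local Cost Function

The next lemma shows that a small terminal revision causes a small change in the whole plan. It uses the exact penalty property of unsquared norms, familiar from [15].

**Lemma 2.** *Suppose $H\ge3$ and (3) holds. There are $\kappa,c_*>0$, independent of $i,t,N$, with the following property. If $\|u^a_{i,t}\|_\infty\le\kappa$ and $c_*\|b_i(t)\|\le\kappa$, then the local problem is feasible and every minimizer satisfies*

$$\|u^\star_{i,t}-u^a_{i,t}\|_1\le c_*\|b_i(t)\|.$$

*Proof.* Drop the indices and write the input as $u^a+\eta$. Let $(p_\eta,v_\eta,a_\eta)$ be the response of (1) to $\eta$ from the zero state, and set

$$M(\eta)=\sum_{k=0}^{H-1}\|(p_\eta(k),v_\eta(k))\|.$$

The terminal constraints require this response to end at $(b,0)$. There is a constant $c\ge1$, depending only on $H,\Delta t,\bar\tau$ and the norm, for which the following two facts hold.

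First, every such $\eta$ satisfies $\|\eta\|_1\le c(M(\eta)+\|b\|)$. Indeed, (1) recovers $\eta$ linearly from $v_\eta(0),\dots,v_\eta(H)$ and $a_\eta(H)=0$, with uniformly bounded coefficients.

Second, some such $\eta^0$ satisfies $\|\eta^0\|_1+M(\eta^0)\le c\|b\|$. To construct it, allow nonzero acceleration only at steps 1 and 2, and solve the nonsingular system

$$b=\big(\Delta t^2[(H-2)a_\eta(1)+(H-3)a_\eta(2)],\ \ \Delta t[a_\eta(1)+a_\eta(2)]\big).$$

Set

$$\kappa=\min\Big\{\frac{\underline u}{2},\frac{1-\gamma}{4Rc}\Big\},\qquad c_*=c\Big(2+\frac{4c}{1-\gamma}\Big).$$

Then $\|\eta^0\|_\infty\le\kappa$, so $u^a+\eta^0$ is feasible. A minimizer $u^a+\eta$ exists by compactness.

Let $J(\eta)$ be the cost divided by $q_{ii}$. The neighbor term for $j$ depends on $y$ through $S((i-j)\delta_h)y$. The triangle inequality and (3) therefore give

$$\begin{aligned}J(\eta)-J(0)&\ge(1-\gamma)M(\eta)-2R\kappa\|\eta\|_1\ge\tfrac{1-\gamma}{2}\big(M(\eta)-\|b\|\big),\\ J(\eta^0)-J(0)&\le2M(\eta^0)+3R\kappa\|\eta^0\|_1\le2c\|b\|.\end{aligned}$$

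Since $J(\eta)\le J(\eta^0)$, we obtain $M(\eta)\le(1+4c/(1-\gamma))\|b\|$. The first fact completes the proof. ∎

### C. A Necessary and Sufficient Condition for Platoon String Stability

Call $\delta_h\ge0$ **admissible** for the graph if

$$\Gamma:=\sup_{i\ge1}\big(\|\nabla\alpha_i\|_1+\|\nabla\beta_i\|_1\big)<\infty.$$

Let $\mathcal A$ be the set of admissible headways. It depends only on $\Delta t$ and the sets $\mathcal I_{i,\rm pre}$.

**Theorem 1.**

1. *If $\delta_h\notin\mathcal A$, the algorithm is not scalable for any fixed horizon. This remains true if the costs are replaced by arbitrary functions.*
2. *If $\delta_h\in\mathcal A$, $H\ge3$, and (3) holds, the algorithm is string stable. If the maneuver has $\|w\|_\infty\le\varepsilon$ and is eventually constant, then also $e_i\to0$ and $v_i-v_0\to0$.*

*Proof.* If the accelerations in the plan made at time $t$ have magnitude at most $A$, summing (1) gives

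$$|\tilde v_i(t)-V_i(t)|\le LA,\qquad|\tilde p_i(t)-P_i(t)+LV_i(t)|\le L^2A.\tag{6}$$

*Part 1.* Suppose the algorithm is scalable with constant $\varepsilon$. Each acceleration update in (1) is a convex combination, so all planned accelerations are bounded by $\bar u$. The optimal and assumed trajectories start from the same state. Their terminal positions therefore differ by

$$|\rho_i(t)|\le\bar u\Delta t^2H(H-1)\le\bar uL^2.$$

Lemma 1 gives $|V_i|\le\varepsilon$. For $i\ge2$, collision avoidance and (6) then give

$$0<p_{i-1}(t)-p_i(t)\le E_i(t)+C_0,$$

where $C_0=\delta_h\bar v+\delta_{\rm safe}+(\delta_h+2L)\varepsilon+2\bar uL^2$.

Let $f$ be $\nabla\alpha_i$ or $\nabla\beta_i$, both supported in $[0,i]$. The maneuver $w(i+1-n)=-\varepsilon\operatorname{sign}f(n)$ gives $(f*w)(i+1)=-\varepsilon\|f\|_1$. Hence

$$\varepsilon\|\nabla\alpha_i\|_1\le\bar uL^2,\qquad\varepsilon\|\nabla\beta_i\|_1\le C_0$$

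for all $i$, where we use $\beta_1=0$. Thus $\Gamma<\infty$.

*Part 2.* Define $b_i(t)$ for all $t$ through (4), and set

$$A_i(t)=c_*\sum_{l=0}^{H-1}\|b_i(t-l)\|,\qquad A_0(t)=\frac1{\Delta t}\sum_{l=0}^{H-1}|\nabla w(t-l)|.$$

By Lemma 1 and Young's inequality, $\|\rho_i\|_p$ and $\|E_i\|_p$ are at most $\Gamma\|w\|_p$, and $\|V_i\|_p\le\|w\|_p$. Hence $\|A_i\|_p\le K_1\|w\|_p$, with $K_1$ independent of $i,N,p$. Take $\varepsilon=\kappa/K_1$, so that $A_i(t)\le\kappa$.

We show by induction that Lemma 2 applies at every time. Write $\eta_{i,t}=u^\star_{i,t}-u^a_{i,t}$. The shift rule gives

$$u^a_{i,t}(k)=\sum_{l=1}^{H-1-k}\eta_{i,t-l}(k+l).$$

If the lemma applied before time $t$, then

$$\|u^a_{i,t}\|_\infty+c_*\|b_i(t)\|\le A_i(t)\le\kappa.$$

It therefore applies at time $t$. This proves feasibility and $|u_i(t)|\le A_i(t)$.

Each plan ends with zero acceleration. Planned accelerations are thus sums of the acceleration changes caused by $\eta_{i,t},\dots,\eta_{i,t-H+1}$. The change caused by $\eta$ is at most $\|\eta\|_\infty$, so (6) holds with $A=A_i(t)$. It also holds for the leader with $A=A_0(t)$. Consequently,

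$$|\tilde v_i-V_i|\le LA_i,\qquad |e_i|\le|E_i|+L|V_{i-1}-V_i|+L^2A_{i-1}+(L^2+\delta_hL)A_i.$$

These bounds prove string stability.

If $w$ is eventually constant, $\nabla w$ has finite support. Since $\mu_i(n)$, $\alpha_i(n)$ and $\beta_i(n)$ tend to zero, so do $A_i$ and $E_i$, while $V_i\to\lim w$. Convergence follows from the same bounds. ∎

### D. Analysis of the Admissible Headways

Let $\Lambda_i=\max_{1\le k\le i}(k-\min\mathcal I_{k,\rm pre})$ be the longest link from a preceding vehicle among the first $i$ followers.

**Theorem 2.** *The set $\mathcal A$ is empty, a single point, or all of $[0,\infty)$. If $\Lambda_i=o(i)$, it has at most one point, and any admissible headway satisfies*

$$\delta_h=\Delta t\lim_{i\to\infty}\frac{\mathbb ET_i}{i}\le\Delta t.$$

*If $\Lambda_i\le r$ for all $i$, it also satisfies $\delta_h\ge\Delta t/r$.*

*Proof.* The sequences $\alpha_i$ and $\beta_i$ are affine in $\delta_h$. If two headways are admissible, all are.

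Suppose $\delta_h\in\mathcal A$ and $\Lambda_i=o(i)$. A finitely supported sequence is bounded by its total variation. With $C=\Gamma/\Delta t$, we therefore have

$$|n-\theta k|\,\mu_k(n)\le C,\qquad|n-\theta(k-1)|\,|F_k(n)-F_{k-1}(n)|\le C.\tag{7}$$

The second inequality will show that $T_i$ is concentrated, and the first will locate it.

Let $f(k)=\mathbb ET_k=\sum_{n\ge0}(1-F_k(n))$. Fix $0\le j<k\le i$ and put $s=k-j$. If $n$ has distance $x>0$ from $[\theta j,\theta k]$, telescoping (7) gives $|F_k(n)-F_j(n)|\le Cs/x$. This difference is also at most one, and it vanishes outside $0\le n<i$. At most $(\theta+3)s$ integers have $x\le s$. Hence

$$|f(k)-f(j)|\le(\theta+3)s+2Cs\sum_{l=0}^{i-1}\frac1{s+l}.$$

The sum is at most $1+\ln(2i/s)\le4(2i/s)^{1/4}$. Thus, for some $C_1$ independent of $i,j,k$,

$$\big(n_j+f(j)-f(k)\big)^2\le C_1s\sqrt{is}.$$

Along the walk from $i$, attach the increment $n_j+f(j)-f(k)$ to each step $k\to j$. These increments are martingale differences, and their sum is $T_i-f(i)$. The step lengths sum to $i$, and each is at most $\Lambda_i$. Therefore

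$$\sigma_i^2:=\operatorname{Var}T_i\le C_1i\sqrt{i\Lambda_i}=o(i^2).$$

By Chebyshev's inequality, some integer $n$ with $|n-f(i)|\le2\sigma_i$ has $\mu_i(n)\ge3/(16\sigma_i+4)$. The first inequality in (7) gives

$$|f(i)-\theta i|\le2\sigma_i+C(16\sigma_i+4)/3=o(i).$$

The remaining claims follow from $i/\Lambda_i\le T_i+1\le i$. ∎

To verify admissibility, we use

$$D_i(n)=|\nabla\mu_i(n)|+|\mu_i(n)-\mu_{i-1}(n)|.$$

**Lemma 3.** *If $\sup_i\sum_n|n-\theta i|D_i(n)<\infty$, then $\delta_h\in\mathcal A$.*

*Proof.* Let $f$ tend to zero at $\pm\infty$, and let $h\in\mathbb R$. Telescoping $f(n)$ in the direction away from $h$ gives

$$\|f\|_1\le\sum_n(|n-h|+1)|\nabla f(n)|.$$

Since $\nabla[(n-h)f(n)]=(n-h)\nabla f(n)+f(n-1)$, it follows that

$$\|\nabla[(n-h)f]\|_1\le\sum_n(2|n-h|+1)|\nabla f(n)|.$$

Apply this to $f=\mu_i$ with $h=\theta i$, and to $f=F_{i-1}-F_i$ with $h=\theta(i-1)$. Then use $\|D_i\|_1\le4$. ∎

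We can now classify all translation-invariant topologies of bounded range. Links from following vehicles remain arbitrary.

**Theorem 3.** *Let $\mathcal M$ be a finite set of positive integers containing $1$, with mean $m$. Suppose*

$$\mathcal I_{i,\rm pre}=\{i-s:s\in\mathcal M,\ s\le i\}.$$

*Let $g=\gcd\{s-1:s\in\mathcal M\}$, with $g=0$ if $\mathcal M=\{1\}$. Then*

$$\mathcal A=\begin{cases}\{\Delta t/m\},&g\le1,\\ \emptyset,&g\ge2.\end{cases}$$

*Moreover, if $\delta_h\ne\Delta t/m$, feasibility after one step of any fixed nonzero size in the leader's speed requires $H=\Omega(\sqrt N)$, whatever the cost.*

*Proof.* Let $r=\max\mathcal M$. Apart from at most $r$ final steps, the walk has independent steps uniform on $\mathcal M$. The elementary renewal theorem gives $\mathbb ET_i/i\to1/m$. By the renewal central limit theorem, $(T_i-i/m)/\sqrt i$ converges to a centered normal law, which is nondegenerate if $|\mathcal M|>1$ [16]. By Theorem 2, only $\theta=1/m$ can be admissible. Fix this value in the three cases below.

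*Case $g=0$.* Here $T_i=i-1$ and $\theta=1$, so Lemma 3 applies.

*Case $g\ge2$.* Every step length is $1$ modulo $g$, so $T_i\equiv i-1\pmod g$. No two support points of $\alpha_i$ are adjacent. Hence

$$\|\nabla\alpha_i\|_1=2\Delta t\,\mathbb E|T_i-i/m|\to\infty.$$

*Case $g=1$.* We use the standard spectral method for local limit estimates. Let $\iota=\sqrt{-1}$ and $\varphi_i(\omega)=\mathbb Ee^{\iota\omega(T_i-\theta i)}$. For $i>r$,

$$\varphi_i(\omega)=\frac1{|\mathcal M|}\sum_{s\in\mathcal M}e^{\iota\omega(1-\theta s)}\varphi_{i-s}(\omega).$$

The companion matrix of this recursion is entire in $\omega$. Its eigenvalues solve

$$\frac1{|\mathcal M|}\sum_{s\in\mathcal M}e^{\iota\omega(1-\theta s)}\lambda^{-s}=1.\tag{8}$$

For $\omega\in[-\pi,\pi]$, every root has $|\lambda|\le1$. Equality forces every summand to equal one. The summand $s=1$ then gives $\lambda=e^{\iota\omega(1-\theta)}$, and the others give $e^{\iota\omega(s-1)}=1$. Since $g=1$, this forces $\omega=0$ and $\lambda=1$.

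That root is simple, so it extends analytically near $\omega=0$. Expanding (8) and using $\theta m=1$ gives

$$\lambda(\omega)=1-\chi\omega^2+O(|\omega|^3),\qquad\chi=\frac1{2m|\mathcal M|}\sum_{s\in\mathcal M}(1-\theta s)^2>0.$$

By spectral projection and compactness, there is a $\zeta<1$ such that

$$\varphi_i(\omega)=B(\omega)\lambda(\omega)^i+O(\zeta^i)$$

uniformly on a small complex disc about $0$, with $B$ bounded. On a complex neighborhood of the rest of $[-\pi,\pi]$, we have $\varphi_i=O(\zeta^i)$.

Let $f$ be $\nabla\mu_i$ or $\mu_i-\mu_{i-1}$. The transform $\hat f(\omega)=\sum_nf(n)e^{\iota\omega(n-\theta i)}$ is, respectively,

$$(1-e^{\iota\omega})\varphi_i\qquad\text{or}\qquad\varphi_i-e^{-\iota\omega\theta}\varphi_{i-1}.$$

In both, the coefficient of $\lambda(\omega)^i$ vanishes at $\omega=0$. For large $i$ and $\omega=\xi\pm\iota/\sqrt i$ with $|\xi|\le\pi$, it follows that

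$$|\hat f(\omega)|=O\big((|\xi|+i^{-1/2})\exp(-\chi\xi^2i/2)+\zeta^i\big).$$

The integral of this bound over $\xi$ is $O(1/i)$. Fourier inversion gives

$$f(n)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat f(\omega)e^{-\iota\omega(n-\theta i)}\,d\xi.$$

Choosing the sign of $\operatorname{Im}\omega$ opposite to that of $n-\theta i$ yields, uniformly in $n$,

$$D_i(n)=O\big(i^{-1}e^{-|n-\theta i|/\sqrt i}\big).$$

Lemma 3 now proves admissibility.

*Horizon bound.* Let $\theta\ne1/m$, and let the step have magnitude $\varepsilon$. For large $N$, a window of $O(\sqrt N)$ integers about $N/m$ carries at least half the mass of $\mu_N$. On this window, $n-\theta N$ has constant sign and magnitude $\Omega(N)$. By Lemma 1, the sum of $\rho_N$ over the corresponding times has magnitude $\Omega(N)$.

With $Y=P_N-\tilde p_N-LV_N$, we have

$$\rho_N(t)=\nabla Y(t)+L\nabla V_N(t)+\Delta t\,(\tilde v_N-V_N)(t-1).$$

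By (6) with $A=\bar u$, the same sum has magnitude at most $2\bar uL^2+L\varepsilon+O(L\sqrt N)$. Hence $L=\Omega(\sqrt N)$. ∎

### E. A Terminal Constraint for Arbitrary Headways

The proof of Theorem 2 suggests a remedy: spread the age of the information used by vehicle $i$ over a range proportional to $i$.

Let $\pi_i(n)=\frac1i(1-\frac1i)^n$ for $n\ge0$, with $\pi_1$ the unit mass at zero. Set $\nu_{10}=\pi_1$. For $i\ge2$, $j<i$, and $j'=\max(j,1)$, define a probability distribution by

$$\nu_{ij}(i-j'+n)=\frac{j'-1}{i-1}\mathbf 1_{n=0}+\frac{i-j'}{i-1}\pi_i(n),\qquad n\ge0.$$

Replace (2) by

$$y(H)=\operatorname{avg}_j\sum_n\nu_{ij}(n)\big[S(n\Delta t)\,y^\star_{j,t-n}(H)-d_{ij}(v^\star_{j,t-n}(H))\big].\tag{9}$$

This averages past terminal messages after extrapolating them at constant speed. Only messages already received are used, because $\nu_{ij}(0)=0$ for $j\ge1$. Each link needs a delay line and one recursively updated vector. A vehicle must know its own index and those of its neighbors, but not $N$ or the leader's final speed.

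**Theorem 4.** *Suppose Assumption 1 and (3) hold and $H\ge3$. With (9) in place of (2), the conclusions of Theorem 1, part 2, hold for every $\delta_h\ge0$.*

*Proof.* The induction proving (5) works for any link delay, and hence for mixtures of delays. Lemma 1 therefore holds with $\mu_i=\operatorname{avg}_j\nu_{ij}*\mu_j$.

Let $G_0=1$ and $G_i(x)=x^{i-1}/(i-(i-1)x)$ for $i\ge1$. For $i\ge2$, the generating function of $\nu_{ij}$ is

$$x^{i-j'}\,\frac{j'-(j'-1)x}{i-(i-1)x}=\frac{G_i(x)}{G_j(x)}.$$

This factorization is the discrete self-decomposability of the geometric law [17]. By induction, $\mu_i$ has generating function $G_i$ on every topology. Thus $\mu_i$ is $\pi_i$ delayed by $i-1$, and its mean is $2i-2$.

It follows that

$$|\nabla\mu_i(n)|=\tfrac1i\mathbf 1_{n=i-1}+\tfrac1i\mu_i(n-1),\qquad\sum_n(n+i)|\nabla\mu_i(n)|\le5.$$

For $i\ge2$, let $\mu'$ be $\mu_{i-1}$ delayed by one. The identity $\mu_i=\nu_{i,i-1}*\mu_{i-1}$ gives

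$$\mu_i-\mu_{i-1}=-\nabla\mu_{i-1}+\frac{\pi_i*\mu'-\mu'}{i-1}.$$

The laws $\mu'$ and $\pi_i*\mu'$ have means $2i-3$ and $3i-4$. Each of the two terms on the right therefore contributes at most $7$ to $\sum_n(n+i)|\mu_i(n)-\mu_{i-1}(n)|$. Hence

$$\sum_n(n+i)D_i(n)\le19.$$

The proof of Lemma 3 gives $\Gamma<\infty$ for every $\delta_h$. The proof of Theorem 1, part 2, uses the terminal constraint only through Lemma 1, this bound, and the decay of $\mu_i,\alpha_i,\beta_i$ in $n$. It applies unchanged. ∎

**Remark 2.** Theorem 4 includes CDH under PF communication. It does not conflict with the impossibility results in [1] and [18], which concern identical controllers based on relative measurements. The latter also allows disturbances on every vehicle.

## V. EXAMPLES

### A. Admissible Headways of Specific Topologies

| Topology | Admissible set $\mathcal A$ under (2) |
|---|---|
| PF or BD | $\{\Delta t\}$ |
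| $r$ nearest predecessors | $\{2\Delta t/(r+1)\}$ |
| First and third predecessors | $\emptyset$ |
| Predecessor and leader | $\{0\}$ |
| Block topology below | $[0,\infty)$ |

The first three rows follow from Theorem 3. For the fourth, $\mu_i(0)\ge1/2$ gives $|\alpha_i(0)|\ge i\delta_h/2$, which excludes every positive headway. Since $\mathbb ET_i\le1$, Lemma 3 applies at $\delta_h=0$. Thus, adding leader links to PF makes CDH the only admissible policy.

The last row shows that the range hypothesis in Theorem 2 cannot be dropped. Start with vehicle 1 and proceed in stages $k=1,2,4,\dots$. Suppose the last vehicle $s$ has $\mu_s$ uniform on $k$ consecutive integers. Append four blocks:

1. $k$ vehicles that hear only $s$.
2. $k-1$ vehicles that each hear only their predecessor.
3. $k$ vehicles that hear only the vehicle just ahead of this block.
4. $k$ vehicles, of which the $l$th hears all of block 3 and $l$ members of block 1.

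The laws in blocks 1–3 are $\mu_s$ delayed by $1$, by $2,\dots,k$, and by $k+1$, respectively. The laws in block 4 mix the delays $2$ and $k+2$ with weights $l/(k+l)$ and $k/(k+l)$. The last law is uniform on $2k$ consecutive integers, so the construction continues.

Every vehicle $i$ in this stage has $i\le8k$, $\|\nabla\mu_i\|_1\le2/k$, and $\|\mu_i-\mu_{i-1}\|_1\le4/k$. Since $D_i$ is supported in $[0,i]$, Lemma 3 applies for every $\theta$.

### B. The Simulation Parameters of Shaham and Padır

Under PF, Lemma 1 gives

$$\rho_i(t)=\big((i-1)\Delta t-i\delta_h\big)\,\nabla w(t-i+1).$$

The 50-vehicle simulations in [7] use $\Delta t=0.1$ s and headways of $0$ and $0.2$ s. These lie on opposite sides of the admissible value. When the leader accelerates, the first pushes distant targets forward and the second pulls them back. This is consistent with the reported overshoot under CDH and initial slowdown under CTH.

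Take their parameters $H=60$ and $|u_i|\le3$ m/s² in the model of Section II, with the ramp $w(t)=0.1\min(t,20)$ m/s for $t\ge0$. Vehicle $i$ remains at equilibrium up to time $i$, because zero input is its unique minimizer before then. By (5), its target at time $i+19$ has

$$V_i=2,\qquad P_i=0.2i+1.7-2i\delta_h.$$

For $i=300$, the position deviation is $61.7$ m under CDH and $-58.3$ m under CTH. The target lies 79 steps after time $i$, so the attainable deviation has magnitude at most

$$0.1\sum_{k=0}^{78}\min\{0.3k,\ 2+0.3(79-k)\}=54.27\text{ m}.$$

Both policies therefore become infeasible with 300 followers, for every choice of weights.

## VI. CONCLUSIONS

The neighbor-average terminal constraint couples the spacing policy to the speed at which information travels. With sublinear link lengths, a fixed horizon, and bounded inputs, at most one headway allows feasible, collision-free operation at every platoon size. For small maneuvers from equilibrium, with $H\ge3$ and dominant self-deviation weights, every admissible headway gives string stability. Under the same conditions, filtering the terminal messages gives string stability for every headway.

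Three questions remain open. We do not know whether the weight condition in [7] can replace (3), which the simulation weights used there do not satisfy. The maneuver bound $\varepsilon$ is independent of $N$, but it has not been optimized, and the gain $K$ need not be at most one. Finally, the positive results do not cover follower disturbances or lost messages.
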